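# Gradient Flow Creates Attention Sinks in Every Head of a Wide Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention sinks are widespread in transformers, but existing proofs of their emergence concern reduced models or tasks that call for a sink. We prove that gradient flow creates them in a complete transformer, whatever the labels. The network has any depth, number of heads and attention mask, and includes normalization and MLP blocks. All weights are trained from Gaussian initialization. When the tokens are nearly orthogonal and the heads and residual stream are sufficiently wide, with high probability every head learns a single ranking of the tokens, and each query attends to the highest or lowest token that it sees. Under full attention, this leaves at most two *sinks* per head and sequence. The sinks form before the loss moves and persist until it has decreased by a constant. For arbitrary linearly independent tokens, we prove that every attention row becomes nearly one-hot. We also give conditions under which a causal mask places the sink on the first token.

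## 1 Introduction

In many trained attention heads, most queries put almost all their weight on the same few tokens (Xiao et al., 2024; Darcet et al., 2024). These *attention sinks* could be required by the task, or they could be a product of optimization.

Varre, Rofin and Flammarion (2026) gave evidence for the second explanation. For the value–softmax model $V\sigma(a)$ with logistic loss, they proved that gradient flow makes $\sigma(a)$ one-hot. Their argument needs the loss gradient to keep a fixed direction, and it produces a sink when all queries share one target. In a transformer, different positions have different targets and the heads are composed in depth. One-hot rows also need not form a sink, since each query could select a different token. This leaves the following question: *does training a transformer make queries with unrelated targets select the same tokens?*

We show that it does when the residual stream is wide. The mechanism has two parts. The factorization $W_OW_V$ drives the value circuit to rank one, so all queries rank the tokens in the same order, up to sign. Softmax then selects an endpoint of that ranking. The results are as follows.

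- We derive a multi-query value–softmax model as the exact early-training limit of each head of a deep transformer (Lemma 2.2).
- For orthogonal tokens, we determine the limit of this model from almost every initialization, without any alignment between the gradients of different queries (Theorem 3.1).
- We prove that sinks form in every head of the finite network and survive a loss decrease that is independent of the width (Theorem 3.2, the main result).
- We prove one-hot collapse without near-orthogonality (Theorem 3.3), and identify a regime with first-token sinks in which sigmoid attention has none (Proposition 4.1).

### 1.1 Related Work

**Attention sinks.** Besides Varre et al. (2026), the closest dynamical result is that of Guo et al. (2024). They study a reduced Bigram-Backcopy model whose trainable variables are the logits and value of a designated token. Ran-Milo (2026) proves that sinks are necessary for a trigger-conditional task, and Súkeník et al. (2026) compare sinks with diagonal patterns as ways to switch off a head. Gu et al. (2025) study their emergence empirically. We know of no earlier proof of sink formation from random initialization in a multilayer transformer.

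**Sparse attention and entropy collapse.** Tarzanagh et al. (2023) relate one-layer attention with a fixed prediction head to max-margin token selection. Tian et al. (2023) and Vashisht and Ramaswamy (2026) prove sharpening on structured data. Zhai et al. (2023) document entropy collapse during training, and Giorlandino and Goldt (2025) analyze it at initialization.

**Early training and low rank.** Early decoupling of hidden units (Maennel et al., 2018) and rank-one alignment in linear networks (Ji and Telgarsky, 2019) are well known. Chen and Luo (2025) prove condensation and rank collapse of weights in a one-layer transformer, under assumptions on the trajectory. Im et al. (2026) compute the leading terms of the first weight updates.

**Polarization and avoidance of ties.** We borrow monotonicity of a normalized objective from Lyu and Li (2020), and the use of a Łojasiewicz inequality for directions from Ji and Telgarsky (2020). One step adapts an argument of Agarwal et al. (2021) for softmax policies. Standard saddle avoidance (Lee et al., 2016) does not cover our divergent trajectories. We use a volume argument, in the spirit of the exclusion of mixed equilibria by Flokas et al. (2020).

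## 2 Problem Setup

**Notations.** Norms are Euclidean or Frobenius, and $c,C$ denote positive constants. The tokens of all training sequences are indexed by $[N]=\{1,\dots,N\}$. Token $i$ has a unit input vector $\xi_i$, which may encode content and position, and sees a nonempty set $\mathcal K_i\subseteq[N]$. The Gram matrix of the inputs is $G$.

Attention arrays $s=(s_{ij})_{j\in\mathcal K_i}$ are obtained from logits by the row-wise softmax $\sigma$. Its Jacobian $J(s)$ has blocks $\operatorname{diag}(s_i)-s_is_i^\top$. A *pattern* is a map $\pi$ with $\pi(i)\in\mathcal K_i$, identified with its one-hot array.

**Transformer.** The residual stream starts at $h_i=E\xi_i\in\mathbb R^d$. Each sublayer computes $x_i=\sqrt d\,h_i/\|h_i\|$ and adds to $h_i$ either an MLP output $W_2\phi(W_1x_i)$ or a sum of heads
$$
W_O\sum_{j\in\mathcal K_i}s_{ij}W_Vx_j,\qquad s_i=\sigma\big((\langle W_Qx_i,W_Kx_j\rangle/\sqrt{d_k})_{j\in\mathcal K_i}\big).
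$$
Keys have dimension $d_k$ and values have dimension $d_v$. The prediction is $f_i=Rh_i/\|h_i\|\in\mathbb R^p$, and the training loss is $L=\ell(f)$.

**Assumption 2.1.** The inputs are linearly independent. The loss $\ell$ is the token-wise cross-entropy ($p\ge2$) with arbitrary labels, or the square loss with arbitrary targets. The activation $\phi$ is smooth, and $\phi'$, $\phi''$ and $x\phi'(x)-\phi(x)$ are bounded.

This assumption holds throughout. It allows GELU and SiLU. By rotation invariance of the initialization below, we take the $\xi_i$ to be the columns of $G^{1/2}$.

**Gradient flow.** Initially all entries are independent. They are $\mathcal N(0,1/d)$ in the blocks and $\mathcal N(0,1)$ in $E$ and $R$; this embedding and readout scaling follows Chowdhery et al. (2023). All parameters $\Theta$ follow
$$
\dot\Theta=-d^{-1/2}\nabla L(\Theta).\tag{1}
$$
The prefactor only sets the unit of time.

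**A value–softmax model for each head.** Given $g_1,\dots,g_N\in\mathbb R^p$, matrices $O\in\mathbb R^{p\times d_v}$ and $V\in\mathbb R^{d_v\times N}$, and logits $a_{ij}=\xi_i^\top W\xi_j$, put
$$
U_{ij}=\langle g_i,OV\xi_j\rangle,\qquad F=\sum_{i,j}s_{ij}U_{ij},\qquad \Phi(s)=\sum_{i,j}s_{ij}\,g_i\xi_j^\top.\tag{2}
$$
In the network, $g=-\nabla\ell(f^0)$, where $f_i^0=R^0\xi_i$ and $R^0$ is standard Gaussian. Hence $g$ has a density on $\mathcal E^N$, with $\mathcal E=\mathbf 1^\perp$ for cross-entropy and $\mathcal E=\mathbb R^p$ for the square loss.

**Lemma 2.2.** *The following limits hold in distribution, jointly over all heads and uniformly on bounded time intervals. The initial matrices of each limit are standard Gaussian, independent of each other and of $g$.*

*(a) **Wide residual stream.** As $d\to\infty$, $L(t)-L(0)\to0$. The attention weights and values $W_Vx_j$ converge to $s$ and $V\xi_j$, where $(Q,K,V,O)$ follows gradient ascent on $F$, with $Q,K\in\mathbb R^{d_k\times N}$ and $W=Q^\top K/\sqrt{d_k}$.*

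*(b) **Wide keys.** If then $d_k\to\infty$, possibly with $G$ converging at the same time, the limit is*
$$
\dot O=\Phi(s)V^\top,\qquad \dot V=O^\top\Phi(s),\qquad \dot W=2\nabla_WF.\tag{3}
$$

*(c) **Wide keys and values.** If instead $d_k,d_v\to\infty$, the limit in the time $2\sqrt{d_v}\,t$ is gradient ascent on $\langle\theta,\Phi(s)\rangle$ in $(\theta,W)$, where $\theta=OV/\sqrt{d_v}$.*

All proofs are in the appendices.

## 3 Sink formation under gradient flow

### 3.1 A single head

Write
$$
\theta=\begin{pmatrix}O\\V^\top\end{pmatrix},\qquad \rho=\|\theta\|,\qquad M(s)=\begin{pmatrix}0&\Phi(s)\\\Phi(s)^\top&0\end{pmatrix}.
$$
The first two equations of (3) read $\dot\theta=M(s)\theta$.

**Intuition from power iteration.** For fixed $s$, this equation aligns $OV$ with the top singular pair $(u,\beta)$ of $\Phi(s)$. The reward $U_{ij}$ then becomes proportional to $\langle g_i,u\rangle\beta_j$, so the target of a query affects its preference only through a sign. The difficulty is that $s$ changes the matrix being iterated, and the coupled system has solutions on which several tokens remain tied.

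**Theorem 3.1.** *Let $G=I$ and $d_v\ge N+p$. For almost every $g\in\mathcal E^N$ and almost every initialization of (3), there is a pattern $\pi$ with the following properties. The top singular value $m>0$ of $\Phi(\pi)$ is simple. With $(u,\beta)$ its unit singular vectors and $\alpha_i=\langle g_i,u\rangle$:*

*(a) **Rank-one values.** We have $\dot\rho/\rho\to m$ and $\theta/\rho\to\frac1{\sqrt2}\binom u\beta\zeta^\top$ for a unit vector $\zeta$.*

*(b) **One-hot limit.** We have $s\to\pi$.*

*(c) **Shared ranking.** Each $\alpha_i$ is nonzero, and $\pi(i)$ is the unique maximizer of $\alpha_i\beta_j$ over $j\in\mathcal K_i$. Moreover, $\beta_j\ne0$ exactly when some query selects $j$.*

Since $d_v\ge N+p$, the architecture places no constraint on the rank of $OV$.

To exclude ties, we show that the points remaining near a tie for a duration $T$ occupy a volume exponentially small in $T$. On a suitable clock $\tau$, the flow contracts volume only polynomially in $\tau$. So almost no trajectory can repeatedly stay tied for much longer than $\log\tau$. A Łojasiewicz inequality shows that the attention does stand nearly still for such long periods, and it must therefore do so at a pattern.

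### 3.2 Deep transformers

**Theorem 3.2.** *Fix $N$, $p$, the mask, the labels, the depth, the numbers of heads, the MLP widths and activation, and $d_v\ge N+p$. For every $\delta\in(0,1)$ there are $t_0,c_*,\gamma,k_0>0$ with the following property. Suppose that $\|G-I\|\le\gamma$, that $d_k\ge k_0$, and that $d$ is sufficiently large given $G$ and $d_k$.*

*Then, with probability at least $1-\delta$, there is a time $t_1>t_0$ such that (a) and (b) hold throughout $[t_0,t_1]$ for every head of every layer, and (c) holds.*

*(a) **Sinks.** The head has nonzero numbers $\alpha_i$ and scores $\beta_j$, independent of time, such that every query satisfies*
$$
s_{i\pi(i)}\ge1-\delta,\qquad \pi(i)=\arg\max_{j\in\mathcal K_i}\alpha_i\beta_j,
$$
*with a unique maximizer. We call the tokens $\pi(i)$ the sinks of the head.*

*(b) **Massive values.** If $j$ is a sink and $l$ is not, then $\|W_Vx_l\|\le\delta\|W_Vx_j\|$.*

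*(c) **Persistence during learning.** We have $L(t_1)\le L(t_0)-c_*$.*

*In addition, $L(0)-L(t_0)\to0$ in probability as $d\to\infty$.*

Formation follows from Lemma 2.2 and Theorem 3.1. Persistence needs a separate argument, because the loss moves only after a time of order $\log d$, beyond the range of the lemma.

### 3.3 Extensions of the result

**Correlated tokens.** One-hot collapse does not need near-orthogonality. The next theorem covers, for example, any single sequence with repeated words and a concatenated one-hot positional code.

**Theorem 3.3.** *Fix any $G\succ0$, the labels, and the architecture apart from $d,d_k,d_v$. For every $\delta>0$ there is $T_0$ with the following property. For every $T_1>T_0$, take $d_k,d_v$ sufficiently large and then $d$ sufficiently large. With probability at least $1-\delta$, every row of every head has an entry at least $1-\delta$ whenever $\sqrt{d_v}\,t\in[T_0,T_1]$.*

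**Limitations.** The thresholds are not explicit. The residual stream must be much wider than the blocks, which makes interactions between layers weak, and Theorem 3.2 takes $d_k$ large after fixing $d_v$. Linear independence excludes corpora with more tokens than input dimensions. The results concern the first phase of gradient flow, and later training may remove the sinks. They also predict large values at the sinks, whereas trained language models often have small ones (Guo et al., 2024).

## 4 Implications for the origin and location of sinks

**Sinks that the task does not require.** Under Assumption 2.1, the embedding and readout alone can produce arbitrary predictions. None of these tasks needs attention, so the sinks of Theorem 3.2 are an implicit bias of training.

**The role of the mask.** Under full attention, each query selects the maximum or minimum of $\beta$ in its sequence. One token is therefore selected by at least half of the queries of that sequence. Under a causal mask, the sinks are running maxima and minima of $\beta$. The next result gives a regime in which only the first token survives.

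**Proposition 4.1.** *Let $G=I$, let the mask be causal, and suppose that $\langle g_i,g_l\rangle>0$ for all $i,l$. Run (3), with any positive rate in place of $2$, from $W=0$ and $\theta=\varsigma\theta_0$. For almost every $\theta_0$ and all sufficiently small $\varsigma>0$:*

*(a) **Softmax.** The attention of every query converges to the first token of its sequence.*

*(b) **Sigmoid.** If an entrywise sigmoid replaces softmax, every visible attention weight converges to $1$.*

This flow, with rate $1$, is the limit of every head of the deep network when $W_Q$ starts at zero and $W_V,W_O$ are scaled by $\varsigma$ (Appendix A). The contrast agrees with the experiments of Gu et al. (2025) and Varre et al. (2026).

## 5 Conclusion

In a wide transformer with nearly orthogonal tokens, gradient flow makes the queries of each head share a ranking of the tokens, and softmax concentrates on its endpoints. This produces sinks for arbitrary labels and at every depth. It remains open what happens to these sinks late in training, and whether they form when the blocks are as wide as the residual stream.

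## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Chen, Luo (2025). From condensation to rank collapse. arXiv:2510.06954.
- Chowdhery et al. (2023). PaLM: Scaling language modeling with Pathways. *JMLR*.
- Darcet, Oquab, Mairal, Bojanowski (2024). Vision transformers need registers. *ICLR*.
- Flokas et al. (2020). No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*.
- Giorlandino, Goldt (2025). Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
- Gu et al. (2025). When attention sink emerges in language models. *ICLR*.
- Guo, Pai, Bai, Jiao, Jordan, Mei (2024). Active-dormant attention heads. arXiv:2410.13835.
- Im, Oh, Fang, Li (2026). How do transformers learn to associate tokens. arXiv:2601.19208.
- Ji, Telgarsky (2019). Gradient descent aligns the layers of deep linear networks. *ICLR*.
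- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Lee, Simchowitz, Jordan, Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Łojasiewicz (1965). *Ensembles semi-analytiques*. IHÉS.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Maennel, Bousquet, Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- Ran-Milo (2026). Attention sinks are provably necessary in softmax transformers. arXiv:2603.11487.
- Súkeník, López Amado, Lampert, Mondelli (2026). Sink vs. diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453.
- Tarzanagh, Li, Thrampoulidis, Oymak (2023). Transformers as support vector machines. arXiv:2308.16898.
- Tian, Wang, Chen, Du (2023). Scan and snap. *NeurIPS*.
- Varre, Rofin, Flammarion (2026). Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
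- Vashisht, Ramaswamy (2026). Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776.
- Xiao, Tian, Chen, Han, Lewis (2024). Efficient streaming language models with attention sinks. *ICLR*.
- Zhai et al. (2023). Stabilizing transformer training by preventing attention entropy collapse. *ICML*.

## A Reduction to the Value–softmax Model

**Gram coordinates.** Put $\epsilon=d^{-1/2}$. Arrange all parameters as the columns $y_a\in\mathbb R^d$ of a matrix $Y$, in four groups:

- $\mathsf e$: the columns of $\epsilon E$;
- $\mathsf o$: the rows of $\epsilon R$;
- $\mathsf r$: the rows of all $W_Q,W_K,W_V,W_1$;
- $\mathsf w$: the columns of all $W_O,W_2$.

Call the first two groups *outer* and the last two *inner*. Define $\Xi$ by $Y^\top Y=I+\epsilon\Xi$. Its size does not depend on $d$. By the central limit theorem, $\Xi(0)$ converges in law to a symmetric Gaussian matrix with independent $\mathcal N(0,1)$ entries above the diagonal.

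At each depth, $h_i=\sqrt d\,Y\chi_i$. The vector $\chi_i$ equals $\xi_i$ on $\mathsf e$, equals $\epsilon$ times the activations already written on $\mathsf w$, and vanishes elsewhere. The numbers read by a sublayer or by the readout are therefore
$$
\omega_{ia}=\langle y_a,x_i\rangle=\frac{(\Xi\chi_i)_a}{\nu_i}\quad(a\in\mathsf r\cup\mathsf o),\qquad \nu_i^2=\chi_i^\top(I+\epsilon\Xi)\chi_i.\tag{4}
$$
Thus $L$ is a smooth function of $(\epsilon,\Xi)$ near $\{\epsilon=0\}$.

Define the symmetric matrix $\Gamma$ by $dL=\frac12\langle\Gamma,d\Xi\rangle$, so that $\nabla_YL=Y\Gamma/\epsilon$. Let $P$ be diagonal, with entries $1$ on inner indices and $\epsilon^2$ on outer ones. Then (1) reads $\dot Y=-Y\Gamma P$, and
$$
\dot\Xi=-(I+\epsilon\Xi)\tilde\Gamma-\tilde\Gamma^\top(I+\epsilon\Xi),\qquad\tilde\Gamma=\Gamma P/\epsilon.\tag{5}
$$

**Proof of Lemma 2.2.** Expanding (4), with $f^0_i=\Xi_{\mathsf{oe}}\xi_i$, gives
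$$
f_i=\big(1-\tfrac\epsilon2\xi_i^\top\Xi_{\mathsf{ee}}\xi_i\big)f_i^0+\epsilon\,\mathrm{out}_i(z)+O(\epsilon^2),
$$
$$
\mathrm{out}_i(z)=\sum_{\rm heads}O\sum_js_{ij}V\xi_j+\sum_{\rm MLPs}X_2\phi(X_1\xi_i).
$$
Here $z=(\Xi_{\mathsf{re}},\Xi_{\mathsf{ow}})$. The matrices $Q,K,V,X_1$ are the blocks of $\Xi_{\mathsf{re}}$, and $O,X_2$ are the blocks of $\Xi_{\mathsf{ow}}$.

The inner columns of $\Gamma$ vanish at $\epsilon=0$, so (5) extends smoothly there. At $\epsilon=0$ it becomes $\dot z=\nabla_z\langle g,\mathrm{out}(z)\rangle$, with all other entries constant. These solutions are global: the equations for $(O,V)$ and $(X_1,X_2)$ have linear growth, and so does the equation for $(Q,K)$ when $(O,V)$ is bounded. Continuous dependence on $\epsilon$ and $\Xi(0)$ proves (a).

For (b), set $H=\nabla_WF$, $S_Q=Q^\top Q/d_k$ and $S_K=K^\top K/d_k$. Then
$$
\dot W=HS_K+S_QH,\qquad \dot S_Q=\frac{HW^\top+WH^\top}{d_k},\qquad \dot S_K=\frac{H^\top W+W^\top H}{d_k}.
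$$
Initially $S_Q,S_K\to I$, and $W$ converges in law to a standard Gaussian matrix. Continuous dependence on $(1/d_k,G)$ and the initial data proves (b). The same computation for $OV/\sqrt{d_v}$, $OO^\top/d_v$ and $V^\top V/d_v$, in the time $\sqrt{d_v}\,t$, proves (c). ∎

If the initial variances of inner vectors are changed, replace $I$ by the diagonal matrix $\mathbb E[Y^\top Y]$. The limit equation for $z$ is unchanged, since at $\epsilon=0$ only the outer rows of $\tilde\Gamma$ are nonzero. If $W_Q(0)=0$, then $S_Q=0$ in the limit and $\dot W=H$. The derivation also applies to sigmoid attention.

## B Dynamics of a Single Head

Both limit flows are gradient ascent on $F=\langle U(\theta),\sigma(Aw)\rangle$, where $U$ is a homogeneous polynomial map of degree $k$. For (3), $k=2$ and $w=W/\sqrt2$. For Lemma 2.2(c), $k=1$ and $w=W$. The linear map $A$ from $w$ to the logits is onto, because the inputs are independent.

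Put $z=(\theta,w)$, $\rho=\|\theta\|$, $\hat\theta=\theta/\rho$ and $B=(\partial U)^\top$. Use the clock $d\tau=\rho^{k-1}dt$, with derivatives denoted by primes. Then
$$
z'=b(z):=\big(B(\hat\theta)s,\ A^\top D\big),\qquad D=J(s)\tilde U,\qquad\tilde U=\rho\,U(\hat\theta).
$$
In particular, $\|w'\|\asymp\|D\|$. Direct differentiation gives
$$
\partial D_i/\partial a_i=\operatorname{diag}(D_i)-D_is_i^\top-s_iD_i^\top,\qquad\|\partial_wD\|\le C\|D\|,\qquad\|\partial_\theta D\|\le C.\tag{6}
$$
Let $\theta'_\perp$ be the part of $\theta'$ orthogonal to $\theta$, and put $e=\|\theta'_\perp\|^2+\|w'\|^2$. Euler's identity and $F'=\rho^{k-1}\|z'\|^2$ give
$$
\mu:=\rho'=k\langle U(\hat\theta),s\rangle,\qquad\rho\mu'=ke.\tag{7}
$$

### B.1 Growth and direction

**Lemma B.1.** *Suppose that $\sum_ig_i\ne0$ and, if $k=2$, that $\theta(0)$ has full row rank. Then $\tau\to\infty$, $\mu$ increases to a limit $m>0$, and $\rho\sim m\tau$. Moreover, $\hat\theta$ has a limit $\vartheta$, $\|z\|=O(\tau)$, and*
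$$
\int_1^\infty\sqrt e\,\frac{d\tau}\tau<\infty.\tag{8}
$$

*Proof.* Choose $v$ with $\langle v,\xi_j\rangle=1$ for all $j$. Then $\Phi(s)v=\sum_ig_i$, so $\|\Phi(s)\|\ge c$.

Suppose that $F\le0$ forever, so that $\rho$ is bounded. For $k=1$ we have $\|\dot\theta\|\ge c$ directly. For $k=2$, $\det(\theta\theta^\top)$ is conserved because $\operatorname{tr}M=0$. The least singular value of $\theta$ is then bounded below, and again $\|\dot\theta\|\ge c$. Both cases contradict $\dot F\ge\|\dot\theta\|^2$. Hence $\mu$ becomes positive. It is bounded, and increasing by (7), which proves the first assertions.

Write $s_{ij}=y_{ij}^2$ and regard $\mu$ as a polynomial in $(\hat\theta,y)$ on a product of spheres. Its spherical gradient satisfies
$$
\|\nabla\mu\|^2=k^2\|\theta'_\perp\|^2+4k^2\sum_i\operatorname{Var}_{s_i}U_i(\hat\theta)\le C\big(\|\theta'_\perp\|^2+\|D\|/\rho\big)\le C(e+\rho^{-2}).
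$$
For an analytic function on a compact analytic manifold, the gradient inequality of Łojasiewicz (1965) gives $q\in(1,2)$ such that $|\mu-m|^q\le C\|\nabla\mu\|^2$ whenever $|\mu-m|$ is small. With $x=\log\tau$, equation (7) yields
$$
\frac d{dx}(m-\mu)\le-c(m-\mu)^q+C\exp(-2x).
$$
By comparison, $m-\mu=O(x^{-1/(q-1)})$. Cauchy–Schwarz and (7) give $\int_X^{2X}\sqrt e\,dx\le CX^{(1-1/(q-1))/2}$, which is summable over dyadic $X$. This proves (8). The remaining claims follow from $\|\hat\theta'\|\le\sqrt e/\rho$ and $\|w'\|\le\sqrt e$. ∎

### B.2 Avoidance of ties

Let $\Lambda(\tau)=\max\{0,-\log\det(\partial z(\tau)/\partial z(0))\}$ measure the contraction of volume. A *plateau with limit $s^*$* is a sequence of intervals $I_n=[\tau_n,\tau_n+T_n]$, with integers $1\le T_n\le\tau_n\to\infty$, such that
$$
s(\tau_n)\to s^*,\qquad\int_{I_n}\|w'\|\to0,\qquad\frac{T_n}{\log\tau_n+\Lambda(\tau_n)}\to\infty.
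$$
On these intervals $s\to s^*$ uniformly. Also $D\to0$ uniformly, because $\int_{I_n}\|D\|\to0$ and (6) gives $\|D'\|\le C(1+\|D\|^2)$. In particular, $J(s^*)U(\vartheta)=0$.

**Lemma B.2.** *For almost every initialization covered by Lemma B.1, every plateau satisfies $B(\vartheta)J(s^*)=0$.*

*Proof.* Call a pair $(\vartheta,s^*)$ *unstable* if $J(s^*)U(\vartheta)=0$ and $B(\vartheta)J(s^*)\ne0$. Fix such a pair. Since $A$ is onto, $S=B(\vartheta)J(s^*)A\ne0$. Hence $H=\left(\begin{smallmatrix}0&S\\S^\top&0\end{smallmatrix}\right)$ has a least positive eigenvalue $\lambda$. For small $\eta$, put
$$
\Omega=\{\rho>1/\eta,\ \|\hat\theta-\vartheta\|<\eta,\ \|s-s^*\|<\eta,\ \|D\|<\eta\}.
$$

*Linearization on $\Omega$.* Although $\Omega$ is unbounded, we claim that
$$
\|b(z)-b(\bar z)-H(z-\bar z)\|\le C\sqrt\eta\,\|z-\bar z\|\qquad(z,\bar z\in\Omega).\tag{9}
$$
We use $\partial\tilde U=B(\hat\theta)^\top-(k-1)U(\hat\theta)\hat\theta^\top$ and $J(s^*)U(\vartheta)=0$.

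If $\|z-\bar z\|\le\sqrt\eta$, then (6) gives $D=O(\sqrt\eta)$ on the segment between the two points. There the diagonal blocks of $\partial b$ are $O(1/\rho)$ and $O(\|D\|)$. The other two blocks are within $O(\sqrt\eta)$ of $S$ and $S^\top$. This gives (9).

Suppose that $\|z-\bar z\|>\sqrt\eta$. By the definition of $\Omega$, $b(z)-b(\bar z)=O(\eta)$. The matrix $J(s^*)$ acts only on differences within the support of each row $s_i^*$. On that support,
$$
a_{ij}-a_{il}=\log(s_{ij}/s_{il}),\qquad\tilde U_{ij}-\tilde U_{il}=D_{ij}/s_{ij}-D_{il}/s_{il}.
$$
Thus $J(s^*)A(w-\bar w)$ and $J(s^*)(\tilde U(\theta)-\tilde U(\bar\theta))$ are $O(\eta)$. Integrating $\partial\tilde U$ inside the convex cone $\{\|\hat\theta-\vartheta\|<\eta\}$ now gives $\|H(z-\bar z)\|\le C\eta(1+\|z-\bar z\|)$. This proves (9). Fix $\eta$ so that its constant $C\sqrt\eta$ is at most $\lambda/4$.

*Volume of the points that stay.* Let $y$ be the difference of two trajectories in $\Omega$. Let $y_+$ be its projection on the positive eigenspaces of $H$, and put $\Psi=\|y_+\|^2-\|y-y_+\|^2$. While $\Psi>0$, (9) gives
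$$
\Psi'\ge2\lambda\|y_+\|^2-\tfrac\lambda2\|y\|^2\ge\lambda\Psi.
$$
Let $\mathcal S_{\tau,T}$ be the set of points whose trajectories stay in $\Omega\cap\{\|z\|\le\tau^2\}$ for a duration $T$. A line parallel to an eigenvector of $H$ for $\lambda$ meets this set in diameter at most $2\tau^2\exp(-\lambda T/2)$. By Fubini's theorem, its volume is at most $(2\tau^2)^{\dim z}\exp(-\lambda T/2)$.

The time-$\tau$ map is a diffeomorphism onto its image. Therefore
$$
\operatorname{vol}\{z(0):z(\tau)\in\mathcal S_{\tau,T},\ \Lambda(\tau)\le\lambda T/4\}\le(2\tau^2)^{\dim z}\exp(-\lambda T/4).
$$
For $C_1$ large, these bounds are summable over integers $\tau\ge2$ and $T\ge C_1\log\tau$. By Borel–Cantelli and $\|z\|=O(\tau)$, almost no trajectory has a plateau eventually contained in $\Omega$.

Finally, the $\eta/2$-neighborhoods of the unstable pairs cover the set of unstable pairs, and countably many suffice. A plateau with an unstable limit eventually lies in one of the corresponding sets $\Omega$. ∎

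### B.3 Proof of Theorem 3.1

We need two elementary facts.

**Lemma B.3.** *Let $G=I$. For almost every $g\in\mathcal E^N$ and every pattern $\pi$, the positive singular values of $\Phi(\pi)$ are simple. For each associated pair $(u,\beta)$, all $\langle g_i,u\rangle$ are nonzero. The coordinates of $\beta$ are nonzero and distinct on the image of $\pi$, and zero elsewhere.*

*Proof.* Column $j$ of $\Phi(\pi)$ is $\sum_{\pi(i)=j}g_i$. In each nonempty fibre, replace one $g_i$ by this sum. This change of variables is invertible, so to identify null sets we may take the new variables to be standard Gaussian in $\mathcal E$.

A Gaussian matrix almost surely has simple positive singular values, and each right singular vector is uniform on the sphere up to sign. This proves the claims about $\beta$. If $i$ is alone in its fibre, then $\langle g_i,u\rangle$ is a positive multiple of $\beta_{\pi(i)}$. Otherwise $g_i$ has a density on $\mathcal E$ conditionally on $\Phi(\pi)$. ∎

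**Lemma B.4.** *Let $M$ be symmetric, with top eigenvalue $m$, unit eigenvector $\psi$, and spectral gap at least $\kappa$. Let $0<\eta\le1$, and suppose that $\|\dot\theta-M\theta\|\le\frac15\kappa\eta\|\theta\|$. Then the cone*
$$
\mathcal C_\eta=\{\|\theta-\psi\psi^\top\theta\|<\eta\|\psi^\top\theta\|\}
$$
*is forward invariant, and in it $\dot\rho/\rho\ge m-C\eta$, where $C$ depends only on $\|M\|$ and $\kappa$.*

*Proof.* On the boundary, the logarithmic derivative of $\|\theta-\psi\psi^\top\theta\|/\|\psi^\top\theta\|$ is at most $-\kappa+\frac25\kappa+\frac25\kappa\eta<0$. The growth bound follows from $\rho\dot\rho=\langle\theta,\dot\theta\rangle$. ∎

Take $g$ as in Lemma B.3, with $\sum_ig_i\ne0$. Since $d_v\ge N+p$, almost every $\theta(0)$ has full row rank.

**Volume contracts slowly.** For $G=I$ we have $a_i'=2D_i$, so each row sum of $a$ is conserved. Consequently $Z_i=\sum_j\exp(a_{ij})\ge c$, and
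$$
(\exp(-a_{ij}))'=-2\big(\tilde U_{ij}-\langle s_i,\tilde U_i\rangle\big)/Z_i=O(\tau).
$$
Hence $a_{ij}\ge-C\log\tau$ for large $\tau$. The conserved sums then give $|a_{ij}|\le C\log\tau$.

By (6) and $\operatorname{tr}M=0$,
$$
\operatorname{div}\nabla F=-4\rho\sum_i\langle s_i,D_i\rangle=-\frac d{dt}\log\prod_iZ_i^2.
$$
The field $b=\nabla F/\rho$ therefore preserves the density $\rho\prod_iZ_i^2$. It follows that $\Lambda(\tau)=O(\log\tau)$.

**A plateau exists.** Put $\tau_n=\lceil n\log n\log\log n\rceil$ and $I_n=[\tau_n,\tau_{n+1}]$. Then $|I_n|/\log\tau_n\to\infty$ and $\sum1/\tau_{n+1}=\infty$. By (8), $\int_{I_n}\sqrt e\to0$ along a subsequence. A further subsequence is a plateau, and its limit satisfies $B(\vartheta)s^*=m\vartheta$.

**Its limit is a pattern.** Choose a pattern $\pi$ in the support of $s^*$. The range of $J(s^*)$ consists of the arrays with that support and zero row sums, so it contains $s^*-\pi$. Lemma B.2 gives
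$$
M(\pi)\vartheta=B(\vartheta)\pi=B(\vartheta)s^*=m\vartheta.
$$
By Lemma B.3, $\vartheta=\frac1{\sqrt2}\binom u\beta\zeta^\top$ for a singular pair of $\Phi(\pi)$ with singular value $m$. Thus $U_{ij}(\vartheta)=\alpha_i\beta_j/2$, and this differs from $U_{i\pi(i)}(\vartheta)$ whenever $j\ne\pi(i)$. Since $J(s^*)U(\vartheta)=0$, we obtain $s^*=\pi$.

**The whole trajectory converges.** At late times, while $s$ is in a small fixed neighborhood of $\pi$, these gaps give $\|w'\|\ge c\rho\|s-\pi\|$. Since $\|J(s)\|\le C\|s-\pi\|$,
$$
\|s'\|\le C\|s-\pi\|\,\|w'\|\le C\|w'\|^2/\rho\le C\mu'.
$$
After $\tau_n$, the distance travelled by $s$ before leaving that neighborhood is at most $C(m-\mu(\tau_n))\to0$. So $s$ eventually stays there, and $s\to\pi$.

**Each query selects its best token.** This step adapts Agarwal et al. (2021). Fix a row and drop its index. For $j\ne\pi$,
$$
a_j'=\rho s_j\big(\alpha(\beta_j-\beta_\pi)+o(1)\big),
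$$
so $a_j$ is eventually monotone. Suppose that $\alpha\beta_l>\alpha\beta_\pi$. Then $a_l$ is bounded below, and $s_l/s_\pi\to0$ forces $a_\pi\to\infty$.

Let $\mathcal W=\{j:a_j\to-\infty\}$. For $j\in\mathcal W$ we have $s_j/s_l\to0$, so $a_l+\sum_{\mathcal W}a_j$ eventually increases. All remaining logits are bounded below. The row sum then diverges, contradicting its conservation.

**The singular value is the largest.** Let $m_1$ and $\psi$ be the top eigenvalue and eigenvector of $M(\pi)$. At any late time, full row rank gives a vector $v$ with $\theta v=\psi$. Since $M(s)\to M(\pi)$, Lemma B.4 applies to $\theta v$ with arbitrarily small $\eta$. As $\dot\rho/\rho=\mu\to m$, this gives $m=m_1$. ∎

### B.4 Proof of Theorem 3.3

Here $k=1$ and $B$ is constant. Almost surely $\sum_ig_i\ne0$ and every $g_i\ne0$. By Lemma 2.2(c), it suffices to show that $s$ converges to a pattern from almost every initialization.

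Put $\Phi=Bs$, $\Phi^*=m\vartheta$ and $\mathcal H=\langle\theta,\Phi^*-\Phi\rangle$. Then
$$
\mathcal H'=-\|\Phi-\Phi^*\|^2-\|w'\|^2-\big(\langle\Phi^*,\Phi\rangle-m^2\big).
$$
To bound the last term, let $\pi(i)$ index a largest entry of $s_i$. Then $s_{ij}|U_{ij}-U_{i\pi(i)}|\le|D_{ij}|+|D_{i\pi(i)}|$. Since $U/\tau\to U^*:=B^\top\Phi^*$, we get $s_{ij}\le C\|w'\|/\tau$ whenever $U^*_{ij}\ne U^*_{i\pi(i)}$.

So $\langle\Phi^*,\Phi\rangle=\langle U^*,s\rangle$ is within $C\|w'\|/\tau$ of the finite set of values $\langle U^*,\pi\rangle$. It also tends to $m^2$, so it is eventually at least as close to $m^2$ as to that set. By Young's inequality, for $C_1$ large, $\tilde{\mathcal H}=\mathcal H+C_1/\tau$ eventually satisfies
$$
\tilde{\mathcal H}'\le-\|\Phi-\Phi^*\|^2-\tfrac12\|w'\|^2-\tau^{-2}.\tag{10}
$$

If $Bs$ is close enough to $\Phi^*$, compactness gives an attention array $\bar s\le2s$ with $B\bar s=\Phi^*$. In that case
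$$
|\mathcal H|=\Big|\sum_{i,j}\bar s_{ij}\big(U_{ij}-\langle s_i,U_i\rangle\big)\Big|\le C\|w'\|.\tag{11}
$$
By (8), $e\to0$ along some sequence of times, and along it $\Phi\to\Phi^*$. Equations (10) and (11) show that $\tilde{\mathcal H}\downarrow0$. Hence $\Phi-\Phi^*$ and $w'$ are square integrable. Since $\|\Phi'\|\le C\|w'\|$, we have $\Phi\to\Phi^*$.

Now (11) holds at all late times, so $\tilde{\mathcal H}'\le-c\tilde{\mathcal H}^2$ and
$$
\int_\tau^\infty\|w'\|^2\le2\tilde{\mathcal H}(\tau)\le C/\tau.
$$
By (6), $|\operatorname{div}b|\le C\|w'\|$. Summing over dyadic intervals gives $\Lambda(\tau)=O(\log\tau)$. Moreover, $\int_\tau^{\tau+\sqrt\tau}\|w'\|\to0$. Every limit point $s^*$ of $s$ is thus the limit of a plateau.

By Lemma B.2, $g_i(\xi_j-\xi_l)^\top=0$ for all $j,l$ in the support of $s_i^*$, which forces $j=l$. The limit set is connected and consists of patterns, so it is a single pattern. ∎

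## C Proof of Theorem 3.2

### C.1 Formation

Theorem 3.1 applies almost surely to all heads of the limit (3) with $G=I$. Choose $\kappa\in(0,1)$ such that, with probability above $1-\delta/4$, we have $\|f^0\|<1/\kappa$ and the following quantities exceed $2\kappa$ in every head:

- the top eigenvalue and spectral gap of $M(\pi)$;
- every $|\beta_{\pi(i)}|$;
- every $\alpha_i(\beta_{\pi(i)}-\beta_j)/2$ with $j\in\mathcal K_i\setminus\{\pi(i)\}$.

In this appendix, $c,C$ may depend on $\kappa$ and the quantities fixed in the theorem, but not on $d_k$ or $d$. Choose $\delta\gg\eta\gg\eta_1\gg\eta_2>0$, each sufficiently small in terms of these constants and its predecessors. Then choose $t_0$ such that, with probability above $1-\delta/2$, every head also satisfies
$$
\theta\in\mathcal C_\eta,\qquad\|s-\pi\|<\eta_2,\qquad\rho^{-2}<\eta_2\qquad\text{at time }t_0.\tag{12}
$$

For the finite network, read $f^0,Q,K,V,O$ from $\Xi(t_0)$. Compute $M(\pi),\alpha,\beta$ and $\mathcal C_\eta$ using $g=-\nabla\ell(f^0)$ and orthonormal inputs. The existence of patterns with the properties above is an open condition on $(f^0,\theta,W)$. By Appendix A, it holds with probability above $1-3\delta/4$ for $\gamma\le\eta_1$ small, $d_k$ large and then $d$ large.

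Discarding probability at most $\delta/4$, we may assume two more properties. First, $\Xi(t_0)$ is bounded independently of $d$, by tightness. Second, $KK^\top-QQ^\top$ has $N$ eigenvalues above $3d_k/4$ in every head. Indeed, the columns of $(Q,K)/\sqrt{d_k}$ are initially nearly orthonormal, and the flow of Lemma 2.2(a) conserves this matrix. The rest of the proof is deterministic.

### C.2 Approximation on a longer interval

Define
$$
\tilde f=f^0+\epsilon\,\mathrm{out}(z),\qquad\tilde g=-\nabla\ell(\tilde f),\qquad\mathcal F(z)=\frac{\ell(f^0)-\ell(\tilde f)}\epsilon.
$$
From now on, $s$ and $U$ are computed from $z$ by (2), with $\tilde g$ in place of $g$. Let $r$ be the joint norm of all blocks $O,V,X_1,X_2$. Let $t_1$ be the first time after $t_0$ at which one of these conditions fails:

1. $\epsilon r^2<\eta_1$.
2. Every head has $\theta\in\mathcal C_\eta$, $\rho>1$, $\|s-\pi\|<\eta_1$ and $K^\top K\succ d_kI/2$.
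3. The time $t$, every $\rho^2\|s-\pi\|$, and all entries of $\Xi$ not counted in $r$ are smaller than $\log^2d$ in absolute value.
4. $\|\Xi_{\mathsf{oe}}(t)-\Xi_{\mathsf{oe}}(t_0)\|<\sqrt\epsilon$.

Below, $O(\cdot)$ allows any constant independent of $d$, and $\tilde O(\cdot)$ also hides powers of $\log d$.

**Lemma C.1.** *On $[t_0,t_1]$:*

*(a) The true predictions are $\tilde f+\tilde O(\sqrt\epsilon)$, the true values are $V\xi_j+\tilde O(\sqrt\epsilon)$, and the true attention weights are $s_{ij}(1+\tilde O(\sqrt\epsilon))$.*

*(b) The error $\dot z-\nabla\mathcal F$ is $\tilde O(\sqrt\epsilon)$ on each $(Q,K)$, is $\tilde O(\sqrt\epsilon\rho)$ on each $\theta$, and is $\tilde O(\sqrt\epsilon\,r)$ on each MLP.*

*(c) The entries of $\Xi$ outside $z$ and its transpose have speed $O(1)$, and $\Xi_{\mathsf{oe}}$ has speed $O(\epsilon)$.*

*Proof.* *Forward pass.* Proceed through the sublayers in order. If the activations written so far are $O(\epsilon^{-1/2})$, then $\chi_{\mathsf w}=O(\sqrt\epsilon)$. Conditions 1 and 3 and equation (4) give
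$$
\nu_i=1+\tilde O(\epsilon),\qquad\omega_{i\mathsf r}=\Xi_{\mathsf{re}}\xi_i+\tilde O(\sqrt\epsilon).
$$
Since $Q,K=\tilde O(1)$, the logit error is $\tilde O(\sqrt\epsilon)$. The next activations are again $O(\epsilon^{-1/2})$, with error $\tilde O(\sqrt\epsilon\rho)$ for a head and $\tilde O(\sqrt\epsilon)$ for an MLP. Applying (4) to the readout, with condition 4, proves (a).

*Backward pass.* We show in reverse order that $\partial L/\partial\omega_{\mathsf r}=O(\sqrt\epsilon)$ and $\partial L/\partial\nu=O(1)$. The second bound holds at the readout. In a sublayer it follows from the first, because $\omega_{\mathsf r}=O(\epsilon^{-1/2})$.

Since $\Xi_{\mathsf{rw}}=\tilde O(1)$ and $\partial\nu/\partial\chi_{\mathsf w}=O(\sqrt\epsilon)$, later sublayers and all normalizations contribute $\tilde O(\sqrt\epsilon)$ to $\partial L/\partial\chi_{\mathsf w}$. Adding the direct contribution of the readout, this derivative equals
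$$
-O^\top\tilde g_i+\tilde O(\sqrt\epsilon\rho)\quad\text{for a head},\qquad-X_2^\top\tilde g_i+\tilde O(\sqrt\epsilon\,r)\quad\text{for an MLP}.
$$
Thus the rewards entering the true logit gradient are $U+\tilde O(\sqrt\epsilon\rho^2)$. In
$$
(J(s)U)_{ij}=\sum_{l\ne j}s_{ij}s_{il}(U_{ij}-U_{il}),
$$
every term contains an unselected weight, which is $\tilde O(\rho^{-2})$ by condition 3. The true logit gradient is therefore $-\epsilon\big(J(s)U+\tilde O(\sqrt\epsilon)\big)$, with $J(s)U=\tilde O(1)$.

The chain rule, with $\phi'$ and $\phi''$ bounded, now shows that the derivatives with respect to the numbers read by this sublayer are $-\epsilon$ times those of $\mathcal F$, up to $\epsilon$ times the errors in (b). In particular they are $O(\sqrt\epsilon)$, which closes the induction.

*Gram equation.* By (4), each entry of $\Gamma$ is a sum of terms $(\partial L/\partial\omega_a)\chi_b/\nu$, their transposes, and terms $\epsilon(\partial L/\partial\nu)\chi_a\chi_b/\nu$. The blocks of $\tilde\Gamma$ are consequently as follows:

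- On $(\mathsf e,\mathsf r)$ and $(\mathsf o,\mathsf w)$ they equal $-\nabla\mathcal F$, up to the errors in (b), and are $O(\epsilon^{-1/2})$.
- On $(\mathsf r,\mathsf w)$ and $(\mathsf w,\mathsf r)$ they are $O(1)$.
- In outer columns they are $O(\epsilon)$, and everywhere else they are $O(\sqrt\epsilon)$.

In $\epsilon\Xi\tilde\Gamma$, two factors of order $\epsilon^{-1/2}$ can meet only in an inner–inner entry, where they give $O(1)$. All other terms are $\tilde O(\sqrt\epsilon)$, and those in outer columns are $O(\epsilon)$. Equation (5) gives (b) and (c). ∎

### C.3 Persistence

We show that condition 1 is the one that fails at $t_1$.

**Values.** Condition 1 gives $\|\tilde g-g\|\le C\eta_1$. Together with $\|s-\pi\|\le\eta_1$ and $\gamma\le\eta_1$, this gives $\|\dot\theta-M(\pi)\theta\|\le C\eta_1\rho$. By Lemma B.4, $\theta$ stays in $\mathcal C_\eta$ and $\dot\rho\ge\kappa\rho$. Since $1\le\rho\le d^{1/4}$,
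$$
t_1-t_0\le\frac{\log d}{4\kappa}.\tag{13}
$$

**Attention.** The gradient field of $\mathcal F$ conserves $KK^\top-QQ^\top$. By Lemma C.1 this matrix moves by $o(1)$, so $K^\top K\succ2d_kI/3$ throughout.

Put $\Delta_{ij}=(U_{i\pi(i)}-U_{ij})/\rho^2$ and $\mathcal D=\sum s_{ij}\Delta_{ij}$. For $j\ne\pi(i)$, the cone condition and the gaps give $\kappa\le\Delta_{ij}\le C$. Hence $\mathcal D\asymp\|s-\pi\|$. Also $\|\dot s\|=\tilde O(\rho^{-2})$, so $\|\dot{\tilde f}\|\le C\epsilon r^2+o(1)$, and therefore $|\dot\Delta_{ij}|\le C$.

In the variables $(Q,K)$, with $\Delta$ held fixed, $\nabla\mathcal F=-\rho^2\nabla\mathcal D$. The identity
$$
\partial\mathcal D/\partial a_{i\pi(i)}=-s_{i\pi(i)}\sum_js_{ij}\Delta_{ij}
$$
and the lower bound on $K^\top K$ give $\|\nabla_Q\mathcal D\|\ge c\mathcal D$. Since also $\|\nabla\mathcal D\|=\tilde O(\mathcal D)$, Lemma C.1 yields
$$
\dot{\mathcal D}\le-c\rho^2\mathcal D^2+C\mathcal D.
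$$
By (12), $\|s-\pi\|\le C\eta_2<\eta_1$. The quantity $y=\rho^2\mathcal D$ satisfies $\dot y\le-cy^2+Cy$, so $\rho^2\|s-\pi\|=O(1)$.

**Remaining entries.** Using $a_{ij}-a_{i\pi(i)}=\log(s_{ij}/s_{i\pi(i)})$ and $s_{ij}=O(\rho^{-2})$ for $j\ne\pi(i)$, we get
$$
\frac d{dt}\big(\|Q\|^2+\|K\|^2\big)=4\langle J(s)U,a\rangle+o(1)=O(\log d).
$$
By (13), $Q,K=O(\log d)$. Lemma C.1(c) controls the other entries. Conditions 2–4 thus hold strictly at $t_1$, and so $\epsilon r(t_1)^2=\eta_1$.

Lemma C.1(a) now gives part (a) of the theorem. In the cone, $\|V\xi_j\|/\rho$ is within $C\eta$ of $|\beta_j|/\sqrt2$. Since $|\beta_j|>2\kappa$ at sinks and $\beta_j=0$ elsewhere, part (b) follows.

### C.4 Decrease of the loss

Taylor's formula gives $|\mathcal F-\langle\tilde g,\mathrm{out}(z)\rangle|\le C\epsilon r^4$. Each head is $2$-homogeneous in $\theta$. Each MLP satisfies the same Euler identity up to $Cr$, because $x\phi'(x)-\phi(x)$ is bounded. Lemma C.1(b) and $r\le\epsilon^{-1/2}$ therefore give
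$$
|r\dot r-2\mathcal F|\le C\epsilon r^4+\tilde O(r),\qquad\dot{\mathcal F}\ge\dot r^2-\tilde O(r),\qquad|\dot r|\le Cr.\tag{14}
$$
Consequently,
$$
\frac d{dt}\frac{\mathcal F}{r^2}\ge-C\epsilon r|\dot r|-\tilde O(1/r).\tag{15}
$$

Between the last time at which $r=d^{1/8}$ and $t_1$, $\log r$ increases by $\frac18\log d-O(1)$. By (13), at some instant of this interval $\dot r/r\ge\kappa/3$. At that instant, (14) gives $\mathcal F/r^2\ge\kappa/7$.

As long as $\mathcal F/r^2\ge\kappa/10$ afterwards, (14) gives $\dot r>0$. By (15), the ratio can then fall by at most $C\eta_1+o(1)$ in total. It therefore stays above $\kappa/10$ until $t_1$, and
$$
L(t_0)-L(t_1)=\epsilon\mathcal F(t_1)+o(1)\ge\kappa\eta_1/11=:c_*.
$$
This proves (c). The last assertion of the theorem follows from Lemma 2.2(a). ∎

## D Proof of Proposition 4.1

The proof is a vector-valued form of the order-preservation argument of Varre et al. (2026). Write $v_j=V\xi_j$ and $o_i=O^\top g_i$, and let $1$ denote the first token of the sequence under consideration. Set $s_{ij}=0$ for $j\notin\mathcal K_i$.

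**Entering an ordered region.** Let $s^0$ be the initial attention. The matrix $\Phi(s^0)^\top\Phi(s^0)$ has positive entries. By the Perron–Frobenius theorem, the top singular value $m_0$ of $\Phi(s^0)$ is simple, with $\beta>0$. Hence $\alpha_i=\langle g_i,u\rangle>0$. Since $m_0\beta_j=\sum_is^0_{ij}\alpha_i$, the causal mask gives $\beta_1>\beta_j$ for all later tokens $j$ of the sequence.

Almost surely $\zeta=\theta_0^\top\binom u\beta\ne0$. Let $\mathcal Z$ be the open convex cone of vectors making an angle below $30^\circ$ with $\zeta$. The linear solution $\exp(tM(s^0))\theta_0$ is asymptotic to $\frac12\exp(m_0t)\binom u\beta\zeta^\top$. At a large fixed time $T$, it therefore has $o_i,v_j,v_1-v_j\in\mathcal Z$ and $\int_0^T(U_{i1}-U_{ij})\,dt>0$, where differences are taken for $j\ne1$.

As $\varsigma\to0$, $\theta/\varsigma$ converges to this solution on $[0,T]$. Likewise, $(a_{i1}-a_{ij})(T)/\varsigma^2$ converges to a positive multiple of the integral. For small $\varsigma$, the true flow thus satisfies, at time $T$,
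$$
o_i,\ v_j,\ v_1-v_j\in\mathcal Z,\qquad a_{i1}>a_{ij}.\tag{16}
$$

**Invariance.** While (16) holds, the derivatives
$$
\dot o_i=\sum_{l,j}\langle g_i,g_l\rangle s_{lj}v_j,\qquad\dot v_j=\sum_is_{ij}o_i,\qquad\dot v_1-\dot v_j=\sum_i(s_{i1}-s_{ij})o_i
$$
lie in $\mathcal Z$. Hence $U_{i1}-U_{ij}=\langle o_i,v_1-v_j\rangle$ is positive and increasing. The gap $y=a_{i1}-a_{ij}$ then satisfies
$$
\dot y\ge c\,s_{ij}(U_{i1}-U_{ij})\ge c\exp(-y).
$$
So (16) holds forever and $y\to\infty$, which proves (a).

For sigmoid attention, the same argument shows that $o_i$ and $v_j$ enter $\mathcal Z$ and remain there, with $U_{ij}\ge c$. Then $\dot a_{ij}\ge c\,s_{ij}(1-s_{ij})$, and every visible weight tends to $1$. ∎
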